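# GLIDE: Optimal Quantum Computation of the Lasso Regularization Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso is usually fitted at a whole range of regularization levels, since the right level is not known in advance. We study the quantum complexity of computing this regularization path to accuracy $\epsilon$, given query access to a bounded design with $d$ features. We first prove that $\Omega(\min\{\sqrt d\,\epsilon^{-7/4},\,d/\epsilon\})$ queries are necessary when $d\ge1/\epsilon$. We then give an algorithm, **G**ibbs-sampled **L**asso by **I**nertial **D**ual d**E**scent (GLIDE), that computes the path in time $\tilde O(\sqrt d\,\epsilon^{-7/4}+\epsilon^{-5/2})$. Together with a second algorithm for moderate $d$, it matches the query lower bound up to logarithmic factors for every $d\ge1/\epsilon$. Earlier work gives $\tilde O(\sqrt d\,\epsilon^{-2})$ for one regularization level, and hence $\tilde O(\sqrt d\,\epsilon^{-5/2})$ for the path. Our main tool is an amortized quantum sampler for a slowly moving Gibbs distribution.

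## 1 INTRODUCTION

The Lasso (Tibshirani, 1996) is a standard method for linear regression with many features. It minimizes the squared loss over an $\ell_1$-ball, whose radius trades fit against model complexity. The family of solutions indexed by the radius is the *regularization path*. Widely used solvers, including LARS (Efron et al., 2004) and glmnet (Friedman et al., 2010), are designed to return this family.

**Sublinear Computation of the Path.** A classical algorithm must inspect a constant fraction of the features, whereas a quantum algorithm can search among them in sublinear time. The difference matters when features are numerous and one fit is not enough.

*Example 1.* In model selection, the radius is chosen by comparing fits on validation data. The relevant cost is that of producing all the candidates.

*Example 2.* In genetic association studies, the penalty is varied to obtain models of different sizes (Wu et al., 2009). Markers and their interactions can make a single pass over the features expensive.

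**Related Work: Quantum Algorithms for the Lasso.** For one radius, Chen and de Wolf (2023) give a quantum Frank–Wolfe algorithm with running time $\tilde O(\sqrt d/\epsilon^2)$, and a lower bound of $\Omega(\sqrt d/\epsilon^{3/2})$ queries. He and Lui (2025) study quantum Frank–Wolfe with a function-value oracle. Doriguello et al. (2023) consider the pathwise problem. They speed up each iteration of LARS quadratically in $d$, and they also prove query lower bounds. The exact path can, however, have exponentially many pieces (Mairal and Yu, 2012).

To our knowledge, matching bounds on the total quantum cost of an approximate path were not known. We therefore ask:

1. *How many quantum queries does the whole path require?*
2. *Can an efficient algorithm share its work across radii and attain this number?*

**Contributions.** We answer both questions.

1. *Query lower bound:* For $d\ge1/\epsilon$, the path requires $\Omega(\min\{\sqrt d\,\epsilon^{-7/4},d/\epsilon\})$ queries, in both its constrained and penalized forms (Theorem 3.1).

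2. *Algorithm and running time:* GLIDE runs in time $\tilde O(\sqrt d\,\epsilon^{-7/4})$ when $d\ge\epsilon^{-3/2}$ (Theorem 5.2). This is optimal up to logarithms, and is below the bound of Chen and de Wolf for a single radius.

3. *A transition in the dimension:* For $1/\epsilon\le d\le\epsilon^{-3/2}$, the query complexity is $\tilde\Theta(d/\epsilon)$ (Theorem 5.3).

4. *Amortized Gibbs sampling:* Drawing $k$ batches from a slowly moving Gibbs distribution at temperature $1/k$ costs, in high dimension, only about $\sqrt k$ times the known bound for one batch (Theorem 4.1).

## 2 PROBLEM FORMULATION

The input is $X\in[-1,1]^{N\times d}$ and $y\in[-1,1]^N$. On $\mathbb R^N$ we use the normalized inner product $\langle u,v\rangle=\frac1N\sum_iu_iv_i$ and its norm $\|\cdot\|$. In particular, $\|X\theta\|\le\|\theta\|_1$. Define
$$L(\theta)=\tfrac12\|y-X\theta\|^2,\qquad V(\tau)=\min_{\|\theta\|_1\le\tau}L(\theta).$$
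Let $e_1,\dots,e_{2d}$ be the signed coordinate vectors, and let $a_j=Xe_j$.

**Definition 2.1 (Approximate path).** An *$\epsilon$-path* is a classical description of a map $\tau\mapsto\theta(\tau)$ such that
$$\|\theta(\tau)\|_1\le\tau\quad\text{and}\quad L(\theta(\tau))\le V(\tau)+\epsilon\qquad\text{for all }\tau\in[0,1].$$
A *penalized $\epsilon$-path* gives, for every $\lambda\ge0$, an $\epsilon$-minimizer of $L(\theta)+\lambda\|\theta\|_1$ over the unit $\ell_1$-ball. Either map must be evaluable without further queries.

**Computational Model.** We use the model of Chen and de Wolf (2023). Entries of $X$ and $y$ can be queried in superposition. A classical computer runs quantum circuits and writes to a memory that they can read in superposition (QRAM). Time counts queries, gates, memory accesses and classical operations. Reals have polylogarithmic precision, and we ignore the negligible rounding errors. An algorithm must output a valid path with probability at least $9/10$. The notation $\tilde O$ hides polylogarithmic factors in $N$, $d$ and the inverse accuracy.

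One solution serves a range of radii.

**Lemma 2.2 (Rescaling).** *If $\|\theta\|_1\le\tau$ and $0\le c\le2$, then*
$$L(c\theta)-V(c\tau)\le2\big(L(\theta)-V(\tau)\big)+(c-1)^2\tau^2.$$

Thus $O(\epsilon^{-1/2})$ equally spaced radii, which we call *knots*, suffice. This order of discretization is known from Mairal and Yu (2012) and Giesen et al. (2012).

**Table 1:** Query bounds for $d\ge\epsilon^{-3/2}$.

| Source | Task | Upper bound | Lower bound |
|---|---|---|---|
| Row sampling; Chen and de Wolf | path, classical | $\tilde O(d/\epsilon^2)$ | $\tilde\Omega(d/\epsilon^2)$ |
| Chen and de Wolf | one radius, quantum | $\tilde O(\sqrt d/\epsilon^2)$ | $\Omega(\sqrt d/\epsilon^{3/2})$ |
| The same, run at every knot | path, quantum | $\tilde O(\sqrt d/\epsilon^{5/2})$ | $\Omega(\sqrt d/\epsilon^{3/2})$ |
| **This paper** | **path, quantum** | $\tilde O(\sqrt d/\epsilon^{7/4})$ | $\Omega(\sqrt d/\epsilon^{7/4})$ |

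**Connection with Prior Work on Repeated Search.** Treating the knots separately cannot give our bound. Even a solver meeting the single-radius lower bound would yield only $\sqrt d\,\epsilon^{-2}$ in that way. Classical path solvers share work through screening rules, which use an earlier fit to discard features (El Ghaoui et al., 2012). We have no time to store a record for every feature, so we reconstruct the screening information in superposition. The resulting amortization resembles that of Lin and Lin (2016), where the cost is the geometric mean of the total classical work and the number of surprising answers.

## 3 LOWER BOUND ON QUERIES

We begin with the cost that no algorithm can avoid.

**Theorem 3.1 (Lower bound).** *There is a constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $d\ge1/\epsilon$, computing an $\epsilon$-path or a penalized $\epsilon$-path requires*
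$$\Omega\Big(\min\Big\{\frac{\sqrt d}{\epsilon^{7/4}},\ \frac d\epsilon\Big\}\Big)$$
*quantum queries. The hard instances have $N=O(d^2)$.*

*Implications.* (i) For $d\ge\epsilon^{-3/2}$, this exceeds the single-radius lower bound by a factor $\epsilon^{-1/4}$. Classically, the path and a single fit have the same query complexity up to logarithms. (ii) On the hard instances, every $\epsilon$-path uses $\Omega(\min\{\epsilon^{-3/2},d\})$ distinct features.

*Proof Technique.* Chen and de Wolf hide about $1/\epsilon$ weakly predictive features that any good fit must reveal. We place about $\epsilon^{-1/2}$ such instances along a parabola, so that each becomes active at its own radius. An adversary argument bounds the cost of recovering all of them. The proof is in Appendix B.

## 4 AMORTIZED ANALYSIS: GIBBS SAMPLING ALONG A CURVE

Fix a sufficiently large integer $k$. Vectors $\phi_0,\phi_1,\dots$ arrive one at a time. Each defines scores and a distribution on $[2d]$:
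$$s_j(t)=k\langle a_j,y-X\phi_t\rangle,\qquad\pi_t(j)\propto e^{s_j(t)}.\tag{1}$$
After each arrival we must return $B$ independent samples from $\pi_t$.

Estimating one score to constant accuracy costs $\tilde O(k)$. Samplers developed for zero-sum games (van Apeldoorn and Gilyén, 2019; Bouland et al., 2023; Gao et al., 2023) lead to a cost of $\tilde O(k\sqrt{dB})$ per batch.

Algorithm 1 uses the Poisson form of the Gumbel trick (Maddison et al., 2014) to turn sampling into noisy thresholding. The function $\chi$ is the acceptance probability of a quantum comparison (Lemma C.1). It equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

> **Algorithm 1: One round of the sampler, at level $\ell_t$**
>
> 1. Associate with each $j$ a fresh Poisson process on $\mathbb R$ of intensity $e^{-g}dg$. Let $G_{j,t}$ be its largest point, and define the *gap* $\Delta_{j,t}=\ell_t-G_{j,t}-s_j(t)$.
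> 2. Find and store a set $W_t$ with $\{j:\Delta_{j,t}\le0\}\subseteq W_t\subseteq\{j:\Delta_{j,t}\le2\}$.
> 3. For each $j\in W_t$, keep each point $g$ of its process with probability $\chi(s_j(t)+g-\ell_t-1)$.
> 4. Shuffle the kept points and return the indices $j$ of the first $B$.
> 5. Set $\ell_{t+1}=\ell_t+2$ if at least $B'=4e^5B$ points were kept, and $\ell_{t+1}=\ell_t-2$ otherwise.

The saving comes from Line 2. If $j\notin W_{t'}$, then its gap at time $t'$ was positive. To discard $j$ at a later time $t$, it suffices to check that its gap has grown. This check costs only $\tilde O(t-t')$.

**Theorem 4.1.** *Let $C\log k\le B\le k$ for a large constant $C$, and let $T\le7k$. Suppose that each of $\phi_0,\dots,\phi_T$ is a function of the previously returned batches, has at most $kB$ nonzero entries, and satisfies*
$$\|\phi_t\|_1\le1,\qquad\|X(\phi_t-\phi_{t-1})\|\le1/k.$$
*Then all batches can be produced in total time*
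$$\tilde O\big(k^{3/2}\sqrt{dB}+k^2B\big).$$
*Their joint law is within total variation distance $1/50$ of the process in which batch $t$, given the past, consists of $B$ independent samples from $\pi_t$.*

*General Implications.* The theorem does not depend on how the curve is generated. Its leading term improves on the $\tilde O(k^2\sqrt{dB})$ cost of separate batches by a factor $\sqrt k$. The proof, in Appendix C, uses the fact that shifting a Gumbel variable upward loses only a constant factor in density. The same property underlies private selection, and our charging argument is related to that of Cohen and Lyu (2023).

## 5 GLIDE: ALGORITHM DESIGN & COMPLEXITY ANALYSIS

### 5.1 Algorithm Design

Three ideas enter Algorithm 2.

*First*, we work with the dual problem and smooth it by a softmax (Nesterov, 2005). Its gradient is then an expectation under a distribution of the form (1).

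*Second*, we use accelerated stochastic gradient steps (Lan, 2012). Acceleration groups the $\tilde O(\epsilon^{-3/2})$ samples into only $\tilde O(1/\epsilon)$ batches.

*Third*, we increase the radius slightly at every step and never restart. The query points then follow one slow curve, to which Theorem 4.1 applies.

> **Algorithm 2: GLIDE**
>
> **Parameters:** $\alpha$ with $1/\alpha$ a multiple of $8$; $\mu=4\alpha^2$; $k=1/\mu$; $B=\lceil C\alpha^{-1}\log k\rceil$; $\tau_t=t\mu$.
>
> 1. Set $u_0=v_0=0\in\mathbb R^d$ and $\sigma_0=0$.
> 2. For $t=0,\dots,k-1$:
>    - Set $\phi_t=(1-\alpha)u_t+\alpha v_t$, and draw $j_{t,1},\dots,j_{t,B}$ from $\pi_t$.
>    - Set $v_{t+1}=(1-\alpha)v_t+\frac{\alpha\tau_t}B\sum_be_{j_{t,b}}$.
>    - Set $u_{t+1}=(1-\alpha)u_t+\alpha v_{t+1}$ and $\sigma_{t+1}=(1-\alpha)\sigma_t+\alpha\tau_t$.
> 3. For each positive multiple $t\le k$ of $2/\alpha$, record the knot $\tau_t$ and the vector $\theta_t=(\tau_t/\sigma_t)v_t$.
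> 4. Output $\theta(\tau)=(\tau/\tau_t)\theta_t$, where $\tau_t$ is the smallest knot with $\tau_t\ge\tau$.

### 5.2 Complexity Analysis

We assume nothing about the design beyond bounded entries. The first result concerns the iteration with exact samples.

**Proposition 5.1 (Tracking).** *With exact samples and $C$ large enough, the following hold together with probability at least $0.99$:*

*(a) $\|X(\phi_{t+1}-\phi_t)\|\le7\mu$ at every step;*

*(b) $\|\theta_t\|_1\le\tau_t$ and $L(\theta_t)-V(\tau_t)=O(\mu\log(2d))$ at every knot.*

Part (a) lets us use the sampler, and part (b) gives correctness.

**Theorem 5.2 (Running time of GLIDE).** *With $\mu=\Theta(\epsilon/\log(2d))$ small enough, GLIDE computes an $\epsilon$-path in time*
$$\tilde O\big(\sqrt d\,\epsilon^{-7/4}+\epsilon^{-5/2}\big).$$
*The path uses $\tilde O(\epsilon^{-3/2})$ distinct features.*

For smaller $d$, it is cheaper to maintain every coordinate of the gradient.

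**Theorem 5.3 (Query complexity).** *An $\epsilon$-path can be computed with $\tilde O(d/\epsilon+\epsilon^{-2})$ queries. Hence, for $\epsilon\le\epsilon_0$ and $d\ge1/\epsilon$, the quantum query complexity of the path is*
$$\tilde\Theta\big(\min\{\sqrt d\,\epsilon^{-7/4},\ d/\epsilon\}\big).$$

The proofs are in Appendix D. We note three consequences.

1. *Dependence on $d$:* The transition occurs at $d\approx\epsilon^{-3/2}$, which is also the worst-case number of features on an approximate path. Above it, the running time of GLIDE is optimal up to logarithms.

2. *Role of amortization:* Running Algorithm 2 with a separate sampler for each batch would give a leading term of $\sqrt d\,\epsilon^{-9/4}$.

3. *Penalized paths:* Both upper bounds extend to this form. Evaluate the path on a grid of spacing $\epsilon$, and estimate each loss to accuracy $\epsilon$ by amplitude estimation, in total time $\tilde O(\epsilon^{-2})$. For each $\lambda$, return the grid point with the best estimated objective. Since $V$ is $2$-Lipschitz, the error is $O(\epsilon)$.

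## 6 CONCLUSION

We determined the quantum query complexity of the Lasso path, up to logarithms, for all $d\ge1/\epsilon$. For $d\ge\epsilon^{-3/2}$ we also attained it in running time.

Our bounds do not settle the range $d<1/\epsilon$. The running time also relies on QRAM, and it would be useful to know how much of that memory is necessary.

## References

- S. Aaronson and A. Ambainis (2005). Quantum search of spatial regions. *Theory of Computing*.
- A. Ambainis (2002). Quantum lower bounds by quantum arguments. *JCSS*.
- A. Ambainis (2010). Quantum search with variable times. *Theory of Computing Systems*.
- A. Ambainis, M. Kokainis and J. Vihrovs (2023). Improved algorithm and lower bound for variable time quantum search. *TQC*.
- J. van Apeldoorn and A. Gilyén (2019). Quantum algorithms for zero-sum games. arXiv:1904.03180.
- S. Apers and R. de Wolf (2022). Quantum speedup for graph sparsification, cut approximation, and Laplacian solving. *SIAM J. Computing*.
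- A. Bouland, Y. Getachew, Y. Jin, A. Sidford and K. Tian (2023). Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. *ICML*.
- G. Brassard, P. Høyer, M. Mosca and A. Tapp (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics*.
- H. Buhrman, R. Cleve, R. de Wolf and C. Zalka (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.
- Y. Chen and R. de Wolf (2023). Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*. arXiv:2110.13086.
- E. Cohen and X. Lyu (2023). The target-charging technique for privacy analysis across interactive computations. *NeurIPS*.
- A. Cornelissen and Y. Hamoudi (2023). A sublinear-time quantum algorithm for approximating partition functions. *SODA*.
- J. F. Doriguello, D. Lim, C. S. Pun, P. Rebentrost and T. Vaidya (2023). Quantum algorithms for the pathwise Lasso. arXiv:2312.14141.
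- B. Efron, T. Hastie, I. Johnstone and R. Tibshirani (2004). Least angle regression. *Annals of Statistics*.
- L. El Ghaoui, V. Viallon and T. Rabbani (2012). Safe feature elimination in sparse supervised learning. *Pacific J. Optimization*.
- J. Friedman, T. Hastie and R. Tibshirani (2010). Regularization paths for generalized linear models via coordinate descent. *J. Statistical Software*.
- M. Gao, Z. Ji, T. Li and Q. Wang (2023). Logarithmic-regret quantum learning algorithms for zero-sum games. *NeurIPS*.
- J. Giesen, J. Müller, S. Laue and S. Swiercy (2012). Approximating concavely parameterized optimization problems. *NeurIPS*.
- I. Haviv and O. Regev (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.
- J. He and J. C. S. Lui (2025). Quantum algorithms for projection-free sparse convex optimization. arXiv:2507.08543.
- G. Lan (2012). An optimal method for stochastic composite optimization. *Mathematical Programming*.
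- C. Y.-Y. Lin and H.-H. Lin (2016). Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*.
- C. Maddison, D. Tarlow and T. Minka (2014). A\* sampling. *NeurIPS*.
- J. Mairal and B. Yu (2012). Complexity analysis of the Lasso regularization path. *ICML*.
- Y. Nesterov (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*.
- R. Tibshirani (1996). Regression shrinkage and selection via the Lasso. *JRSS B*.
- T. T. Wu, Y. F. Chen, T. Hastie, E. Sobel and K. Lange (2009). Genome-wide association analysis by Lasso penalized logistic regression. *Bioinformatics*.

## A BACKGROUND

### A.1 Known Results

**Fact A.1** (Brassard et al., 2002). Suppose a circuit raises a flag with probability $p$.

(a) One round of amplitude amplification uses the circuit or its inverse three times in total, together with two reflections. It multiplies the flagged component of the state by $3-4p$.

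(b) With $O(1/\eta)$ uses of the circuit, amplitude estimation returns $p\pm\eta$ with probability at least $3/4$. The law of its output depends on the circuit only through $p$.

**Fact A.2** (Buhrman et al., 1999). A subset of $[n]$ known to have at most $u$ elements can be listed with certainty using $O(\sqrt{nu})$ quantum membership queries.

**Fact A.3** (Ambainis, 2002). Consider a relation between the $0$-inputs and $1$-inputs of a partial Boolean function, in which every input has at least $\Gamma$ partners. Let $l_{b,i}$ count the partners of $b$ that differ from it at position $i$. If $l_{b,i}l_{b',i}\le l$ whenever partners $b,b'$ differ at $i$, then the function requires $\Omega(\Gamma/\sqrt l)$ quantum queries.

**Fact A.4** (Apers and de Wolf, 2022). A quantum algorithm with running time $q$ and query access to a polynomially long uniformly random string can be simulated without that string, in time $\tilde O(q)$ and with $\tilde O(q)$ bits of QRAM.

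**Fact A.5** (Haviv and Regev, 2016). Let $Z$ consist of $\tilde O(1/\mu)$ uniformly sampled rows of $X$, with norms normalized by the number of rows. With probability at least $0.99$,
$$\tfrac12\|Xv\|^2-\mu\le\|Zv\|^2\le\tfrac32\|Xv\|^2+\mu\qquad\text{for all }\|v\|_1\le2.$$
Their theorem concerns square matrices with bounded entries. We reduce to that case by repeating all rows equally often and adding zero columns.

### A.2 Duality and Proof of Lemma 2.2

Let $M(r)=\max_j\langle a_j,r\rangle$ and $U_\tau(r)=\langle r,y\rangle-\frac12\|r\|^2-\tau M(r)$. Expanding the square gives
$$L(\theta)-U_\tau(r)=\tfrac12\|y-X\theta-r\|^2+\big[\tau M(r)-\langle X\theta,r\rangle\big].\tag{2}$$
Both terms are nonnegative when $\|\theta\|_1\le\tau$, so $V(\tau)\ge U_\tau(r)$. By first-order optimality, equality holds for the optimal residual $r^*$ at radius $\tau$.

Applying (2) to $c\theta$, $c\tau$ and $r^*$ yields
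$$L(c\theta)-V(c\tau)\le\|y-X\theta-r^*\|^2+(c-1)^2\tau^2+2\big[\tau M(r^*)-\langle X\theta,r^*\rangle\big].$$
By (2) again, the right side equals $2(L(\theta)-V(\tau))+(c-1)^2\tau^2$. ∎

## B QUERY LOWER BOUND: DETAILS FROM SECTION 3

Let $c_0$ be a small constant, and let $K$ be a power of two in $(c_0/(2\epsilon),c_0/\epsilon]$. We choose $\epsilon_0$ so that $K\ge4$. Set
$$\gamma=2/K,\qquad P=\min\big\{\lceil\sqrt K/15\rceil,\lfloor d/(2K)\rfloor\big\},\qquad n=PK.$$
Let $m$ be the largest even integer not exceeding $d/n$. Then $m\ge2$ and $nm\ge d/2$. We use $nm$ features and pad with zero columns. Deleting the coefficients of those columns preserves the loss and does not increase the norm, so we ignore them.

**Step 1: A hard recovery problem.** The input consists of $nm$ strings $b_j\in\{\pm1\}^K$, arranged in $n$ blocks of size $m$. In each block, one *marked* string has $K/2+1$ positive entries, and all others have $K/2$. Let $\mathcal S$ be the set of marked indices.

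Knowing $\mathcal S$ determines the parity of the number of blocks whose mark lies in the second half. Call two inputs partners if one arises from the other as follows: change a $+1$ to $-1$ in a marked string, and change a $-1$ to $+1$ in a string in the opposite half of the same block. Partners have opposite parities.

Put $l=(K/2+1)(mK/4)$. Every input has $nl$ partners. At a position where two partners differ, the two counts in Fact A.3 are $mK/4$ and $K/2+1$. Hence recovering $\mathcal S$ takes $\Omega(n\sqrt l)$ queries, which is at least $c_1nK\sqrt m$ for an absolute constant $c_1>0$.

**Step 2: The regression instance.** Divide the blocks into $P$ groups of $K$ blocks. Let $p(j)$ be the group of feature $j$, and let $\mathcal S_p$ be the $K$ marked features of group $p$. Define
$$h_p=\frac13+\frac{p-1}{\sqrt K}\in\Big[\frac13,\frac25\Big],\qquad\tau_p=\frac{1-2h_p}{h_p+2h_p^3}\in\Big[\frac13,1\Big].$$

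Let $q$ be the smallest power of two with $q\ge d$. Identify the features with distinct elements of $\mathbb F_q$, and fix a map $\psi:\mathbb F_q\to[K]$ with fibers of equal size. The design has three sets of $q^2$ rows:

- In the first, feature $j$ equals $h_{p(j)}$ and the response is $1$.
- In the second, feature $j$ equals $h_{p(j)}^2$ and the response is $-1$.
- In the third, rows are indexed by $(f,f')\in\mathbb F_q^2$. Feature $j$ equals $b_j(\psi(f+f'j))$ and the response is $1$.

A query to the design costs $O(1)$ queries to the strings. On a uniform row of the third set, the features are pairwise independent signs with means $\gamma\mathbf 1_{\mathcal S}(j)$. Therefore
$$6L(\theta)=\Big(1-\sum_jh_{p(j)}\theta_j\Big)^2+\Big(1+\sum_jh_{p(j)}^2\theta_j\Big)^2+\Big(1-\gamma\sum_{j\in\mathcal S}\theta_j\Big)^2+\sum_j\big(1-\gamma^2\mathbf 1_{\mathcal S}(j)\big)\theta_j^2.\tag{3}$$

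**Step 3: Each group is optimal at its own radius.** Let $\theta^p=(\tau_p/K)\mathbf 1_{\mathcal S_p}$ and $A_p=1+\tau_ph_p^2\ge1$. The choice of $\tau_p$ gives $1-\tau_ph_p=2h_pA_p$. Differentiating (3),
$$-3\,\partial_jL(\theta^p)=A_p\big(h_p^2-(h_{p(j)}-h_p)^2\big)+\gamma(1-\gamma\tau_p)\mathbf 1_{\mathcal S}(j)-\frac{(1-\gamma^2)\tau_p}K\mathbf 1_{\mathcal S_p}(j).$$
Call its common value on $\mathcal S_p$ $3\lambda_p$. This value does not depend on the strings.

For $j\notin\mathcal S_p$ the expression is nonnegative, since $|h_{p(j)}-h_p|\le1/15$. It is also at most $3\lambda_p$. For unmarked $j$, this follows from $\gamma(1-\gamma\tau_p)\ge1/K$. For marked $j$ in another group, it follows from $(h_{p(j)}-h_p)^2\ge1/K$.

Thus $-\nabla L(\theta^p)$ is a subgradient of $\lambda_p\|\cdot\|_1$ at $\theta^p$. The last term of (3), with $\gamma\le1/2$, then gives for all $\theta$
$$L(\theta)+\lambda_p\|\theta\|_1-L(\theta^p)-\lambda_p\tau_p\ge\tfrac18\|\theta-\theta^p\|_2^2.\tag{4}$$

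**Step 4: Decoding the path.** An $\epsilon$-path evaluated at $\tau_p$, or a penalized $\epsilon$-path evaluated at $\lambda_p$, makes the left side of (4) at most $\epsilon$. Estimate $\mathcal S_p$ by the coordinates exceeding $\tau_p/(2K)$. Each error contributes at least $1/(36K^2)$ to $\|\theta-\theta^p\|_2^2$. So there are at most $288\epsilon K^2\le288c_0K$ errors.

The union $\hat{\mathcal S}$ of these estimates satisfies $|\hat{\mathcal S}\triangle\mathcal S|\le288c_0n$. In particular, the path uses $\Omega(n)$ features.

Membership in $\hat{\mathcal S}\triangle\mathcal S$ can be tested exactly with $O(K)$ queries. By Fact A.2, we recover $\mathcal S$ with $O(\sqrt{c_0}\,nK\sqrt m)$ further queries. For small $c_0$, this is less than half the bound of Step 1. The path algorithm must therefore have made
$$\Omega(nK\sqrt m)=\Omega(K\sqrt{nd})=\Omega\big(\min\{\sqrt d\,K^{7/4},dK\}\big)$$
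queries. ∎

## C PROOFS OF RESULTS IN SECTION 4

A probability is *negligible* if it is at most $\delta=(dk)^{-C'}$ for a sufficiently large constant $C'$. The lemmas below hold up to negligible error in total variation. We invoke them polynomially many times, so these errors can be summed.

### C.1 Results on Estimation and Search

Call $v$ an *$R$-mean* if $v=\mathbb EY$, where $|Y|\le R$ and $Y$ can be sampled in time $\tilde O(1)$ using the input and the QRAM.

Once prefix sums of $|\phi_t|$ are stored, each score $s_j(t)$ is a $2k$-mean. To see this, pick a uniform row $i$, pick coordinate $l$ with probability $|\phi_{t,l}|$, and return $k\,a_j(i)\big(y_i-\operatorname{sign}(\phi_{t,l})X_{il}\big)$. Omit the last term if no coordinate was picked.

**Lemma C.1.** *For an $R$-mean $v$ and $\eta>0$, each of the following takes time $\tilde O(1+R/\eta)$.*

*(a) Estimate $v$ within $\eta$.*

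*(b) Given $h$, output $1$ with probability $\chi(v-h)$. The function $\chi$ depends only on $R$, $\eta$ and $\delta$. It satisfies $\chi(z)+\chi(-z)=1$, and $\chi(z)=1$ for $z\ge\eta$.*

*(c) Output an unbiased estimate of $v$ with error at most $3\eta$.*

Unbiased amplitude estimation is known (Cornelissen and Hamoudi, 2023). We include a short proof of the form we need.

*Proof.* Part (a) follows from Fact A.1(b) by taking a median.

For (b), the answer is known if $|h|\ge R+\eta$. Otherwise, use $Y$ to build a coin with heads probability $\frac12+\frac{v-h}{2(2R+\eta)}$. Estimate this probability within $\frac{\eta}{4(2R+\eta)}$, and report whether the estimate exceeds $1/2$. By Fact A.1(b), the law of the answer depends only on $v-h$. The answer is correct, up to negligible error, when $|v-h|\ge\eta$. To obtain the symmetry, with probability $1/2$ run the procedure on $(-Y,-h)$ and negate its answer.

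For (c), compute $\hat v$ by (a), and apply (b) with $h$ uniform on $[\hat v-2\eta,\hat v+2\eta]$. This interval contains $[v-\eta,v+\eta]$. By symmetry, the answer is $1$ with probability $(v-\hat v+2\eta)/(4\eta)$. Return $\hat v+2\eta$ in that case and $\hat v-2\eta$ otherwise. ∎

Algorithm 1 uses (b) with $R=2k$ and $\eta=1$. The next lemma shows that small changes in the scores are cheap to estimate.

**Lemma C.2.** *Let $\phi$ be stored with prefix sums, with $\|\phi\|_1\le2$ and $k\|X\phi\|\le D$, where $1\le D=\tilde O(k)$. Let $\eta\le1$ be inverse polylogarithmic. After preprocessing in time $\tilde O(Dk)$, there is a circuit of cost $\tilde O(D)$ that estimates $k\langle a_j,X\phi\rangle$ within $\eta$, for any input $j$.*

*Proof.* For a uniform row $i$, the value $f_i=k(X\phi)_i$ is a $2k$-mean, and $\mathbb Ef_i^2\le D^2$. Lemma C.1(c) gives an unbiased estimate $h$ of $f_i$ with error at most $3D$, in time $\tilde O(1+k/D)$. Then
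$$\mathbb Eh^2\le10D^2,\qquad\mathbb E[a_j(i)h]=k\langle a_j,X\phi\rangle.$$
Clip $h$ to magnitude $40D^2/\eta$. This changes the last expectation by at most $\eta/4$.

Draw $m=\tilde O(D^2/\eta^2)$ independent clipped pairs $(i_l,h_l)$, in total time $\tilde O(Dk)$. By Bernstein's inequality and a union bound,
$$\Big|\frac1m\sum_la_j(i_l)h_l-k\langle a_j,X\phi\rangle\Big|\le\frac\eta2\quad\text{for all }j,\qquad\frac1m\sum_l|h_l|\le4D.$$
Store the pairs and the prefix sums of $|h_l|$. By sampling $l$ proportionally to $|h_l|$, the empirical average becomes a $4D$-mean. Estimate it within $\eta/2$ by Lemma C.1(a). ∎

The last lemma is a version of variable-time search (Ambainis, 2010; Ambainis et al., 2023) that allows items with unpredictable test outcomes. As in Aaronson and Ambainis (2005), we amplify only while the success probability is small.

**Lemma C.3.** *Consider $n\le2d$ items and tests $0,\dots,I$, where $I=O(\log k)$ and test $i$ costs $\tilde O(3^i)$. Say that an item* can pass *a test if it does so with more than negligible probability. Suppose that:*

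- *certain* good *items pass every test, except with negligible probability;*
- *item $j$ can pass test $i$ only if $3^i\le3c_j$;*
- *at most $u$ items can pass test $I$.*

*Then, without knowing $u$ or the $c_j$, we can find a set that contains all good items and only items that can pass test $I$. The time is $\tilde O\big(\sqrt{(u+1)(n+\sum_jc_j^2)}\big)$.*

*Proof.* We first give a decision procedure for an interval $J$ of items. Put $a_*=\lceil\log_9|J|\rceil+1$ and $\rho=1/(6a_*)$. Start with a circuit that prepares a uniform item of $J$ with a raised flag. Let $p$ be the flag probability of the current circuit, and let $a$ count the amplifications so far.

By running the current circuit $\tilde O(1)$ times, obtain a correct verdict of one of the two following kinds, act on it, and repeat.

- If the verdict is $p\le\rho$, amplify once. Answer NO when $a$ reaches $a_*$.
- If the verdict is $p\ge\rho/2$, append the next test, keeping the flag raised only if it passes. If no test remains, answer YES.

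Each amplification multiplies the flagged probability of every item by a factor between $9(1-8\rho/3)$ and $9$. If $J$ contains a good item, then $p\ge9^a/(2|J|)$ throughout. Hence $a$ cannot reach $a_*$, and the answer is YES. If no item of $J$ can pass test $I$, then $p\le9^{a_*}\delta<\rho/4$ after that test is appended, and the answer is NO.

For the cost, let $n_i$ count the items of $J$ that can pass test $i$, and put $n_{-1}=|J|$. Suppose test $i$ is appended after $a_i$ amplifications. At that moment,
$$\rho/2\le p\le9^{a_i}(n_{i-1}/|J|+\delta),$$
so $9^{-a_i}\le4n_{i-1}/(\rho|J|)$. Every later circuit therefore runs test $i$ at most $3^{a_*-a_i}=\tilde O(\sqrt{n_{i-1}})$ times. Reflections on its workspace have the same order of cost. Since $9^in_i\le9\sum_{j\in J}c_j^2$ for $i\ge0$, the decision takes time $\tilde O\big(\sqrt{|J|+\sum_{j\in J}c_j^2}\big)$.

Now start from $[n]$, bisect every interval that answers YES, and return the singletons that answer YES. At each depth we examine at most $2u+1$ disjoint intervals. Cauchy–Schwarz gives the stated time. ∎

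### C.2 Proof of Theorem 4.1

Start at level $2k+\log(2d)$, and prepend $5k$ warm-up rounds at $\phi_0$ whose outputs are discarded. There are now $T'=O(k)$ rounds.

**Step 1: The ideal process.** Consider Algorithm 1 with Line 3 applied to every $j$. By Poisson thinning, given the past, the numbers of kept points are independent Poisson variables with means
$$\int\chi(s_j(t)+g-\ell_t-1)e^{-g}\,dg=\kappa\,e^{s_j(t)-\ell_t},\qquad\kappa=\int\chi(z-1)e^{-z}\,dz\in[e^{-2},1].$$
Given their total $\nu_t$, the shuffled indices are therefore independent samples from $\pi_t$. If $\nu_t<B$, let the ideal process complete the batch with fresh samples. Its batches then have exactly the desired law.

**Step 2: Control of the level.** Let $\Lambda_t=\sum_je^{s_j(t)-\ell_t}$, so that $\nu_t$ has mean $\kappa\Lambda_t$. Each score changes by at most $1$ per round, so $\log\Lambda_t$ changes by at most $3$. Except with probability $e^{-\Omega(B)}$ per round:

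- if $\Lambda_t\le B'/2$, then $\nu_t<B'$, and $\log\Lambda_t$ increases by at least $1$;
- if $\Lambda_t\ge2e^2B'$, then $\nu_t\ge B'$, and $\log\Lambda_t$ decreases.

Initially $e^{-4k}\le\Lambda_t\le1$. Thus $\Lambda_t\le2e^5B'$ in every round, and $\Lambda_t\ge e^{-3}B'/2=2e^2B$ after the warm-up.

Two further Poisson tail bounds show that $\nu_t\ge B$ after the warm-up, and that each round has $O(B)$ points $(j,g)$ with $g\ge\ell_t-s_j(t)-2$. In particular, $O(B)$ indices have $\Delta_{j,t}\le2$. Since $B\ge C\log k$, all these events hold together with probability at least $0.999$.

**Step 3: Implementing a round.** For now, read the $G_{j,t}$ from a random string. Whenever a dyadic interval of rounds $[t_1,t_2]$ is completed, apply Lemma C.2 to $\phi_{t_2}-\phi_{t_1}$, with $D=t_2-t_1$ and $\eta=1/(4\log_2T'+4)$. The lengths of these intervals sum to $\tilde O(k)$, so this costs $\tilde O(k^2)$ in total. Forming and storing the vectors costs $\tilde O(k^2B)$.

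Every interval is a union of at most $2\log_2T'+2$ dyadic intervals, and those inside $[t-D,t]$ have total length $\tilde O(D)$. So in time $\tilde O(D)$ we can estimate all the differences $\Delta_{j,t}-\Delta_{j,t'}$, for $t-D\le t'<t$, within $1/2$.

Choose $I$ with $k\le3^I<3k$. Test $i$, with budget $D=3^i$, rejects $j$ in either of two cases:

1. An estimate of $\Delta_{j,t}$ with error at most $k/D$ exceeds $k/D$.
2. For some $t'\in[t-D,t)$ with $j\notin W_{t'}$, the estimate of $\Delta_{j,t}-\Delta_{j,t'}$ is at least $1/2$.

The test costs $\tilde O(D)$. Assume inductively that the earlier sets $W_{t'}$ are correct. Then either case implies $\Delta_{j,t}>0$, so indices with $\Delta_{j,t}\le0$ are good. The last test rejects every $j$ with $\Delta_{j,t}>2$.

Let $t^-$ be the latest earlier round with $2<\Delta_{j,t^-}\le\Delta_{j,t}-1$, or $-\infty$ if there is none. Define
$$c_{j,t}=\min\Big\{\frac k{\max\{1,\Delta_{j,t}\}},\ t-t^-\Big\}.$$
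Passing the test with budget $D$ requires $\Delta_{j,t}\le2k/D$ and $D<t-t^-$. As $D<3k$, it requires $D\le3c_{j,t}$. On the events of Step 2, Lemma C.3 therefore finds a correct $W_t$ in time
$$\tilde O\Big(\sqrt{B\big(d+\textstyle\sum_jc_{j,t}^2\big)}\Big).\tag{5}$$

For each $j\in W_t$, compute an estimate $\hat s_j$ of $s_j(t)$ within $1$. Generate the remaining points of its process down to $\ell_t-\hat s_j-1$, and apply Lemma C.1(b) to every point above that value. This includes all points with $g>\ell_t-s_j(t)$, and no other point can be kept. So the implementation reproduces the ideal round. By Step 2, this part costs $\tilde O(kB)$.

**Step 4: Amortizing the search.** Fix $j$ and an integer $i$ with $4\le i\le k$. Let $H_t$ be the minimum of $k/i$ and the time since the last earlier round in which the gap of $j$ lay in $(i-2,i-1]$. If there was no such round, put $H_t=k/i$. The value $H_t$ is determined by the past, and $c_{j,t}\le H_t$ whenever $\Delta_{j,t}\in(i,i+1]$.

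Given the past, $\Delta_{j,t}$ is a constant minus a standard Gumbel variable. The Gumbel density $f(g)=\exp(-g-e^{-g})$ satisfies $f(g)\le e^2f(g+2)$. Consequently,
$$\mathbb E\sum_tc_{j,t}^2\,\mathbf 1\{\Delta_{j,t}\in(i,i+1]\}\le e^2\,\mathbb E\sum_tH_t^2\,\mathbf 1\{\Delta_{j,t}\in(i-2,i-1]\}\le e^2\Big(\frac{k^2}{i^2}+\frac{kT'}i\Big).$$
For the last inequality, the first visit to $(i-2,i-1]$ contributes $k^2/i^2$. Each later visit contributes at most $k/i$ times the time since the preceding visit.

Summing over $i$ gives $O(k^2\log k)$ for each $j$. Gaps larger than $k$ have $c_{j,t}\le1$. Gaps at most $4$ have $c_{j,t}\le k$, and their conditional expected number in round $t$ is at most $e^4\Lambda_t$. Hence
$$\mathbb E\sum_t\mathbf 1\{\Lambda_t\le2e^5B'\}\sum_jc_{j,t}^2=O(dk^2\log k+k^3B).$$

**Step 5: Total time.** By Markov's inequality, the last sum is at most $100$ times its bound with probability $0.99$. Summing (5) by Cauchy–Schwarz, the total time is then
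$$\tilde O\Big(\sqrt{kB\,(dk^2+k^3B)}+k^2B\Big)=\tilde O\big(k^{3/2}\sqrt{dB}+k^2B\big).$$
Abort if this budget is exceeded. The implementation agrees with the ideal process except with probability less than $1/50$. Finally, Fact A.4 removes the random string. ∎

## D PROOFS IN SECTION 5

### D.1 Proof of Proposition 5.1

**Step 1: The smoothed dual.** Define
$$S(r)=\mu\log\sum_je^{\langle a_j,r\rangle/\mu},\qquad Q(r)=\tfrac12\|r-y\|^2,\qquad F_t=Q+\tau_tS.$$
Since $\|a_j\|\le1$, the function $S$ is convex, $1$-Lipschitz and $(1/\mu)$-smooth. Let $r_t$ minimize the $1$-strongly convex function $F_t$. We have $\|\nabla F_t(r_s)\|\le|\tau_t-\tau_s|$, and hence
$$\|r_t-r_s\|\le\mu|t-s|.\tag{6}$$

Put $x_t=y-Xu_t$, $z_t=y-Xv_t$ and $w_t=y-X\phi_t$. The vectors $u_t,v_t,\phi_t$ lie in the unit $\ell_1$-ball. Thus $\|x_{t+1}-x_t\|\le2\alpha$ and $\|z_{t+1}-z_t\|\le2\alpha$.

The batch average $g_t=\frac1B\sum_ba_{j_{t,b}}$ has conditional mean $\nabla S(w_t)$. Write $\xi_t=g_t-\nabla S(w_t)$. Let $\hat S_t$ be the linearization of $S$ at $w_t$, and put $\beta_t(r)=S(r)-\hat S_t(r)\ge0$.

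**Step 2: A one-step inequality.** Write $\zeta=z_{s+1}-z_s$. We have $x_{s+1}=(1-\alpha)x_s+\alpha z_{s+1}$ and $x_{s+1}-w_s=\alpha\zeta$. Smoothness, convexity and $\alpha^2/(2\mu)=1/8$ give
$$F_s(x_{s+1})\le(1-\alpha)F_s(x_s)+\alpha\big[Q(z_{s+1})+\tau_s\hat S_s(z_{s+1})\big]+\tfrac18\|\zeta\|^2.$$

The point $z_{s+1}$ minimizes $\alpha[Q(z)+\tau_s\langle g_s,z\rangle]+\frac{1-\alpha}2\|z-z_s\|^2$, a quadratic with identity Hessian. So for every $r$,
$$\begin{aligned}\alpha\big[Q(z_{s+1})+\tau_s\hat S_s(z_{s+1})\big]={}&\alpha\big[F_s(r)-\tau_s\beta_s(r)\big]-\alpha\tau_s\langle\xi_s,z_{s+1}-r\rangle\\&+\tfrac{1-\alpha}2\|z_s-r\|^2-\tfrac12\|z_{s+1}-r\|^2-\tfrac{1-\alpha}2\|\zeta\|^2.\end{aligned}$$

Note that $\frac{1-\alpha}2-\frac18\ge\frac14$, and that $-\alpha\tau_s\langle\xi_s,\zeta\rangle-\frac14\|\zeta\|^2\le\alpha^2\|\xi_s\|^2$. Define
$$E_s(r)=F_s(x_s)-F_s(r)+\tfrac12\|z_s-r\|^2.$$
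Combining the displays and using $F_{s+1}=F_s+\mu S$, we obtain
$$E_{s+1}(r)\le(1-\alpha)E_s(r)-\alpha\tau_s\beta_s(r)-\alpha\tau_s\langle\xi_s,z_s-r\rangle+\alpha^2\|\xi_s\|^2+\mu\|x_{s+1}-r\|.$$

Since $\tau_0=0$ and $x_0=z_0=y$, we have $E_0(r)=0$. Unroll the recursion with $r=r_t$ and weights $\omega_{t,s}=\alpha(1-\alpha)^{t-1-s}$:
$$E_t(r_t)+\sum_{s<t}\omega_{t,s}\tau_s\beta_s(r_t)\le\sum_{s<t}\omega_{t,s}\Big[-\tau_s\langle\xi_s,z_s-r_t\rangle+\alpha\|\xi_s\|^2+4\alpha\|x_{s+1}-r_t\|\Big].\tag{7}$$
The weights satisfy $\sum_s\omega_{t,s}\le1$, $\sum_s\omega_{t,s}(t-s)\le1/\alpha$ and $\sum_s\omega_{t,s}(t-s)^2\le2/\alpha^2$.

**Step 3: Concentration.** Define
$$Y_t=\sum_{s<t}\omega_{t,s}\tau_s\big[M(r_t)-\langle g_s,r_t\rangle\big],$$
and let $\bar Y_t$ be the same sum with $\nabla S(w_s)$ in place of $g_s$. With probability at least $0.99$, the following hold for all $s,t$:
$$\|\xi_s\|^2\le\alpha,\tag{8}$$
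$$\Big|\sum_{s<t}\omega_{t,s}\tau_s\langle\xi_s,z_s-r_t\rangle\,\mathbf 1\{\|z_s-r_s\|\le13\alpha\}\Big|\le\alpha^2,\tag{9}$$
$$Y_t\le2\bar Y_t+\alpha^2.\tag{10}$$
Since $\alpha B\ge C\log k$, it suffices to show that each inequality fails with probability at most $2e^{-\Omega(\alpha B)}$.

For (8), use $\mathbb E\|\xi_s\|\le B^{-1/2}$ and McDiarmid's inequality, conditionally on the past.

For (9), recall that $r_t$ is deterministic. By Hoeffding's lemma and (6), the sum is a martingale with sub-Gaussian variance proxy at most
$$\frac1B\sum_s\omega_{t,s}^2\big(13\alpha+\mu(t-s)\big)^2=O(\alpha^3/B).$$

For (10), split $Y_t$ into the contributions of the individual samples. Each lies in $[0,c]$, where $c=2\alpha/B$. The inequality $e^u\le1+2u$ on $[0,1]$ gives $\mathbb E\exp((Y_t-2\bar Y_t)/c)\le1$. Markov's inequality completes the bound.

**Step 4: The iterates track the optimum.** We show by induction that $\|x_t-r_t\|\le13\alpha$ and $\|z_t-r_t\|\le13\alpha$. Both distances vanish at $t=0$. If the claim holds for all $s<t$, then
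$$\|x_{s+1}-r_t\|\le2\alpha+13\alpha+\mu(t-s),$$
and the $\omega_{t,s}$-weighted sum of these distances is at most $19\alpha$. By (8) and (9), the right side of (7) is at most $78\alpha^2$. Strong convexity now gives
$$\tfrac12\|x_t-r_t\|^2+\tfrac12\|z_t-r_t\|^2+\sum_{s<t}\omega_{t,s}\tau_s\beta_s(r_t)\le78\alpha^2.\tag{11}$$
This closes the induction, since $156<13^2$.

Moreover,
$$w_{t+1}-w_t=\alpha(z_{t+1}-x_{t+1})+\alpha(z_{t+1}-z_t).$$
Its norm is at most $26\alpha^2+2\alpha^2=7\mu$, which proves (a).

**Step 5: Recovering primal solutions.** We have $\|v_t\|_1\le\sigma_t=\sum_{s<t}\omega_{t,s}\tau_s$, so $\theta_t$ is feasible. The recursion
$$\tau_{t+1}-\sigma_{t+1}=\mu+(1-\alpha)(\tau_t-\sigma_t)$$
gives $0\le\tau_t-\sigma_t\le4\alpha$. Every knot has $\tau_t\ge8\alpha$, and thus $\tau_t/\sigma_t\le2$.

Apply (2) with $r=r_t$. For the first term,
$$\|y-X\theta_t-r_t\|\le\|z_t-r_t\|+\tau_t-\sigma_t\le17\alpha.$$
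The second term equals $(\tau_t/\sigma_t)Y_t\le2Y_t$.

To bound $Y_t$, note that $\hat S_s(r)=\langle\nabla S(w_s),r\rangle+\mu\,\mathrm{Ent}(\pi_s)$, where the Shannon entropy $\mathrm{Ent}(\pi_s)$ is at most $\log(2d)$. Since $M\le S$,
$$M(r_t)-\langle\nabla S(w_s),r_t\rangle\le\beta_s(r_t)+\mu\log(2d).$$
By (10) and (11), $Y_t\le157\alpha^2+2\mu\log(2d)$. This proves (b). ∎

### D.2 Proof of Theorem 5.2

We may assume that $\epsilon$ is small enough that $B\le k$. Divide each segment from $\phi_t$ to $\phi_{t+1}$ into seven equal steps. Feed the resulting sequence to the sampler, and discard the batches at the intermediate points. Every vector has at most $kB$ nonzero entries.

For the analysis only, freeze the sequence just before any step that would violate Proposition 5.1(a). The frozen sequence always satisfies the assumptions of Theorem 4.1. By that theorem and Proposition 5.1, with probability at least $0.97$ no freezing occurs and all knots satisfy (b). On this event, the actual and frozen runs coincide.

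The knots have spacing $8\alpha$. Lemma 2.2 therefore bounds the error at every radius by $O(\mu\log(2d))+64\alpha^2$, which is at most $\epsilon$.

The classical updates take time $\tilde O(k^2B)$. Since $B=\tilde O(\sqrt k)$ and $k=\tilde O(1/\epsilon)$, the total time is
$$\tilde O\big(k^{3/2}\sqrt{dB}+k^2B\big)=\tilde O\big(\sqrt d\,\epsilon^{-7/4}+\epsilon^{-5/2}\big).$$
At most $kB=\tilde O(\epsilon^{-3/2})$ features occur in the output. ∎

### D.3 Proof of Theorem 5.3

Take a perfect square $k=\Theta(1/\epsilon)$ with $\mu=1/k\le\epsilon/27$. Read the matrix $Z$ of Fact A.5, using $\tilde O(dk)$ queries.

**Step 1: A contraction at a fixed radius.** Let $\theta$ be feasible at radius $\tau\le1$, and suppose $\|\hat g-\nabla L(\theta)\|_\infty\le\mu$. Choose $v$ to minimize
$$\Phi(v)=\hat g^\top v+\|Zv\|^2\qquad\text{subject to }\|\theta+v\|_1\le\tau.$$
This needs no queries. By Fact A.5, $L(\theta+v)-L(\theta)\le\Phi(v)+3\mu$.

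Let $\theta+v^*$ be optimal at radius $\tau$. Then
$$\Phi(v)\le\Phi(v^*/3)\le\tfrac13\Big(\nabla L(\theta)^\top v^*+\tfrac12\|Xv^*\|^2\Big)+\mu=-\tfrac13\big(L(\theta)-V(\tau)\big)+\mu.$$
So one step takes an excess loss $\mathcal E$ to at most $\frac23\mathcal E+4\mu$.

**Step 2: Following the knots.** Use the knots $p\sqrt\mu$ for $p=1,\dots,\sqrt k$, starting from $\theta=0$. At each knot take $O(\log k)$ steps, which reduces the excess loss to at most $13\mu$. Record the solution and rescale it to the next knot. By Lemma 2.2, the excess loss there starts at no more than $27\mu$, and by Step 1 it never exceeds that value. Lemma 2.2 also shows that the recorded solutions define a $27\mu$-path.

Consecutive iterates satisfy $\|X(\theta'-\theta)\|\le15\sqrt\mu$. At the first knot and during rescaling, this follows from the $\ell_1$-norms. At later knots, (2) shows that every residual is within $\sqrt{54\mu}$ of the optimal one.

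**Step 3: Maintaining the gradient.** Estimate $\nabla L(0)$ coordinatewise within $\mu/2$, using $\tilde O(dk)$ queries. There are $\tilde O(\sqrt k)$ iterates in total. Whenever a dyadic interval of $b$ steps is completed, apply Lemma C.2 to the difference of its endpoints, with $D=15b\sqrt k$ and $\eta=\Theta(1/\log k)$ small enough. Then estimate all $d$ coordinates of the corresponding change in the gradient. This costs $\tilde O(D(k+d))$ queries.

Each gradient is $\nabla L(0)$ plus $O(\log k)$ such changes, so it is known within $\mu$. The values of $D$ sum to $\tilde O(k)$. The total number of queries is therefore $\tilde O(dk+k^2)$.

This matches Theorem 3.1 for $1/\epsilon\le d\le\epsilon^{-3/2}$, and Theorem 5.2 matches it for $d\ge\epsilon^{-3/2}$. ∎
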